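# Exact Limits of Global Prescribed Performance for the States and Input of a Class of Systems with Time-Varying Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global prescribed performance control keeps the output of an uncertain system in a funnel that is infinitely wide at the initial time, and hence valid for every initial state. We determine when nonincreasing funnels of this kind can also be imposed on the other states and on the input. The systems are in strict-feedback form, with separate, arbitrarily fast parameters in each equation. Suppose first that a parameter bound and a lower bound on the control gain are known, and that the growth of the regressors is governed by functions of single states. Then a family of funnels is enforceable if and only if an explicit integral diverges. For power laws this test is a linear program. Suppose next that only the radius of the parameter set is known, and that the mismatched regressors consist of powers of single states. Then funnels on all states are enforceable if and only if the same integral diverges and no parameter can mask another. Masking is a condition on indices, and it defeats every causal controller, however wide the funnels and however small the positive radius.

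## I. Introduction

Let $n\ge2$. The object of this note is the system

$$
\begin{aligned}
\dot x_i&=x_{i+1}+\phi_i^\top(\underline x_i)\theta_i,\qquad 1\le i<n,\\
\dot x_n&=bu+\phi_n^\top(\underline x_n)\theta_n,\qquad y=x_1,
\end{aligned}\tag{1}
$$

where $\underline x_i=(x_1,\dots,x_i)$. The regressors $\phi_i$ are known, smooth and zero at the origin, and some may be absent. The parameters $\theta=(\theta_1,\dots,\theta_n)$ and the gain $b$ may vary arbitrarily fast. For a fixed $\delta>0$ we study two classes of plants.

- **Known bound, $\mathcal P_{\rm b}$:** $|\theta|\le\delta$ and $b\ge1$. Any known positive lower bound on $b$ reduces to this by scaling $u$.
- **Known radius, $\mathcal P_{\rm r}$:** $|\theta-\bar\theta|\le\delta$ for some unknown constant $\bar\theta$, and $\inf b>0$.

**Assumption 1 (Growth governed by single states).** There are a nondecreasing function $\gamma$ and functions $g_{ij}:[0,\infty)\to[0,\infty)$, $2\le j\le i\le n$, with $g_{ij}(\mu s)\le\mu g_{ij}(s)$ for $0\le\mu\le1$, such that:

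(a) $|\phi_i(\underline x_i)|\le\gamma(|x_1|)\big(\sum_{j=1}^i|x_j|+\sum_{j=2}^ig_{ij}(|x_j|)\big)$ for $1\le i\le n$;

(b) whenever $g_{ij}\not\equiv0$, some entry $\varphi$ of $\phi_i$ satisfies $|\varphi(\underline x_i)|\ge g_{ij}(|x_j|)$ everywhere.

The $g_{ij}$ are necessarily nondecreasing. Globally Lipschitz regressors and arbitrary functions of $x_1$ satisfy the assumption with $g_{ij}=0$. It also covers entries such as $x_j^p$ or $\sinh x_j$, and the list of all nonconstant monomials up to a given degree.

The class $\mathcal P_{\rm r}$ is the setting of the congelation of variables method of Chen and Astolfi [2]. For this class, Ye and Song [1] design an adaptive controller that regulates the state to zero and keeps $y$ inside a prescribed boundary. That boundary is infinite at $t=0$, so it is independent of the initial state and of the plant. The other states and the input are shown to be bounded, but their bounds are not prescribed. We ask how far the guarantee on $y$ can be extended to them.

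Funnels of infinite initial width appear in [3] and, for adaptive backstepping, in [4]; see [5] for a survey. Funnels on the error and its derivatives are enforced in [6], [7] under sufficient compatibility conditions. In [8] they are placed on the backstepping errors. Input bounds are handled by a sufficient feasibility condition in [9], and by widening the funnel in [10]. Among converse results, [11] gives the cost of fast open-loop control for known linear systems, and [12] gives an integral condition on the gain needed to reach the origin at a prescribed time. We know of no earlier necessary and sufficient condition for global funnels on the states and input of (1).

Our results are the following.

1. For $\mathcal P_{\rm b}$ under Assumption 1, a family of nonincreasing funnels is enforceable exactly when the integral test (5) holds (Theorem 1).
2. For $\mathcal P_{\rm r}$, when the entries of $\phi_1,\dots,\phi_{n-1}$ are powers of single states, funnels on all states are enforceable exactly when (5) holds and there is no masking (Theorem 2). Two parameters in one mismatched equation already cause masking.
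3. For $\mathcal P_{\rm b}$ with power-law growth and power-law funnels, the feasible exponents are given by a linear program. They need not have a least element, and they can be strictly worse than for a known constant parameter (Section VI).

The design uses normalized errors and a barrier in the manner of [8], and a scaling by powers of the remaining time as in prescribed-time control [13]. The lower bounds use Landau's interpolation argument [14] and the familiar device of indistinguishable plants (see, e.g., [15]).

## II. Preliminaries

### A. Control Objective

A *plant* is a pair $b=b(t)$, $\theta=\theta(t,x)$. State dependence is allowed, as in the simulation of [1]. We require that, on each interval of a locally finite partition of $[0,\infty)$, both functions extend continuously to the closed interval, with $\theta$ locally Lipschitz in $x$ uniformly in $t$.

**Definition 1.** A *controller* for a class assigns to every initial state and every plant in the class a *run* $(x,u)$. This is a solution of (1) on $[0,\infty)$ with $u$ measurable and locally bounded. The only further requirement is causality:

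(C) If the run of one plant also satisfies the equations of a second plant a.e. on $[0,t]$, then the two runs from that initial state agree on $[0,t]$ (the inputs a.e.).

Every deterministic state feedback with unique global solutions satisfies (C), whether it is adaptive, time-varying or switching.

**Definition 2.** A *boundary* is a nonincreasing function $B_i:(0,\infty)\to(0,\infty)$ with $B_i(0+)=\infty$ and $\inf B_i>0$. A *funnel family* $B=(B_1,\dots,B_{n+1})$ consists of boundaries, except that $B_i\equiv\infty$ (no constraint) is allowed for $i\ge2$. It is *enforceable* for a class if, under some controller, every run satisfies

$$
|x_i(t)|\le B_i(t)\quad(1\le i\le n),\qquad |u(t)|\le B_{n+1}(t),\qquad t>0. \tag{2}
$$

The objective is to decide which families are enforceable.

### B. Profiles and the Integral Test

**Definition 3.** Let $K\ge1$ and $t>0$. A vector $m\in(0,\infty)^{n+1}$ is a *$K$-profile at $t$* if

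$$
Km_1\le tm_2,\qquad Km_i^2\le m_{i-1}m_{i+1},\qquad Kg_{ij}(m_j)\le m_{i+1} \tag{3}
$$

for all $2\le j\le i\le n$. Put

$$
D(t)=\sup\{m_1:\ m\text{ is a 1-profile at }t,\ m_1\le1,\ m_i\le B_i(t)\text{ for }i\ge2\}. \tag{4}
$$

The family $B$ passes the *integral test* if

$$
\int_0^1D(t)\,\frac{dt}{t}=\infty. \tag{5}
$$

The number $D(t)$ measures how far the output can be moved on the time scale $t$ without leaving the funnels.

**Remark 1.** Profiles exist, since the entries can be chosen successively large. Multiplication by $\mu\in(0,1]$ preserves (3). Hence $D>0$, and constant factors in the $B_i$ do not affect (5). Also, the ratios $m_{i+1}/m_i$ of a $K$-profile at $t$ are nondecreasing, so each is at least $K/t$.

Throughout, $t_k=2^{-k}$.

**Lemma 1.** (i) Let $A,K\ge1$ and $Q=A^2K$. Suppose that $m\in(0,\infty)^{n+1}$ satisfies

$$
m_1\le Atm_2,\qquad m_i^2\le Am_{i-1}m_{i+1},\qquad g_{ij}(m_j/A)\le Am_{i+1}. \tag{6}
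$$

Then there is a $K$-profile $m'$ at $t$ with $Q^{-(n+2)^2}m_i\le m_i'\le m_i$ for all $i$.

(ii) Condition (5) holds if and only if $\sum_kD(t_k)=\infty$.

*Proof:* (i) Put $m_i'=\mu_im_i$ with $\mu_i=Q^{i^2-(n+2)^2}$. Then $\mu_i\le1/Q$, $\mu_{i+1}\ge Q\mu_i$ and $\mu_{i-1}\mu_{i+1}=Q^2\mu_i^2$. This gives the first two inequalities in (3). For the third,

$$Kg_{ij}(\mu_jm_j)\le KA\mu_j\,g_{ij}(m_j/A)\le Q\mu_jm_{i+1}\le m'_{i+1}.$$

(ii) Let $\tau<t$. A 1-profile at $t$ satisfies (6) at $\tau$ with $A=t/\tau$, and $B_i(t)\le B_i(\tau)$. By (i), the function $t^{-2(n+2)^2}D(t)$ is nonincreasing. Thus $D$ is measurable, and $cD(t_{k-1})\le D(t)\le D(t_k)/c$ on $[t_k,t_{k-1}]$, with $c=c(n)>0$. ∎

## III. Motivating Example

Both obstructions already occur in the system

$$
\dot x_1=x_2+\theta_{11}x_1+\theta_{12}x_1^2,\qquad \dot x_2=bu, \tag{7}
$$

with funnels on $x_1$ and $x_2$ only.

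The first is a speed limit. For $\theta=0$, (2) gives $|x_1(0)|\le B_1(1)+\int_0^1B_2$. Since $x_1(0)$ is arbitrary, we need $\int_0^1B_2=\infty$. Here $D(t)=\min\{1,tB_2(t)\}$, so this condition is equivalent to (5).

The second arises when only the radius is known. Let $\operatorname{sat}_\delta$ denote projection onto $[-\delta,\delta]$. Start at $(R,0)$ with $R>B_1(1)+1$, and take $\theta_{11}=-\operatorname{sat}_\delta(x_2/R)$ and $\theta_{12}=0$. Whatever the controller does, $x_2$ is continuous, so $x_1\equiv R$ on some interval $[0,t_*]$ with $0<t_*<1$.

Now add $Hx_1(R-x_1)$ to the first equation, and switch off the small parameter at $t_*$. The added term only moves the unknown center. It also vanishes until $t_*$, so the run is unchanged up to that time. If $H(R-1)>B_2(t_*)$ and $x_2$ stays in its funnel, then $x_1$ can never fall below $R-1$, and it violates its own funnel at $t=1$. Hence no pair of boundaries is enforceable for (7) in $\mathcal P_{\rm r}$.

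## IV. Design for High-Order Systems

This section uses only Assumption 1(a) and condition (5). Fix $R,\Delta\ge1$ and a rate $\lambda>0$. The controller will start at a small time $t_s\ge0$ from a state with $|x(t_s)|\le R$. Put

$$K=80n\max\{1,\Delta\gamma(R+1)\}.$$

*Step 1: Profiles.* By Lemma 1 there are $K$-profiles $m^k$ at $t_k$, $k\ge1$, with

$$m^k_1\le1,\qquad m_i^k\le B_i(t_k)\ \ (i\ge2),\qquad \sum_km_1^k=\infty.$$

In particular $\limsup m_1^k/t_k=\infty$. Choose $k_0\ge1$ and then $k_1\ge k_0$ so that

$$
B_1(t_{k_0})\ge R+1,\qquad \frac{m_1^{k_0}}{t_{k_0}}\ge4^{n+1}R,\qquad\sum_{k=k_0}^{k_1}m_1^k\ge2^{n+2}R. \tag{8}
$$

Set $T(R,\Delta)=t_{k_1}/4$ and assume $t_s\le T(R,\Delta)$. By Remark 1 there is also a $K$-profile $m^0$ at $\min\{1,1/\lambda\}$ with $m_i^0\le\min\{1,\inf B_i\}$ for all $i$.

*Step 2: Envelopes.* With $s_+=\max\{s,0\}$, define for $1\le i\le n+1$

$$
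M_i(t)=\max\Big\{e^{-\lambda t}m_i^0,\ \max_{k_0\le k\le k_1}(1-t/t_k)_+^{\,n+2-i}\,m_i^k\Big\}.
$$

These functions are positive, bounded and Lipschitz, and $M_1\le1$. The $k$th term vanishes after $t_k$, so $M_i\le B_i$ for $i\ge2$. For $i\le n$ we have

$$
KM_i\le M_{i+1},\quad 40|\dot M_i|\le M_{i+1}\ \text{a.e.},\quad KM_i^2\le M_{i-1}M_{i+1},\quad Kg_{ij}(M_j)\le M_{i+1}, \tag{9}
$$

where the last two inequalities are for $2\le j\le i$.

To see this, consider each vector in the maximum separately. The algebraic inequalities follow from (3), Remark 1 and $g_{ij}(\mu s)\le\mu g_{ij}(s)$. The derivative bound follows from

$$(n+1)m_i^k/t_k\le (n+1)m^k_{i+1}/K\le m_{i+1}^k/40,\qquad \lambda m_i^0\le m_{i+1}^0/K.$$

Each inequality passes to the maximum, because its left side is attained (a.e., for the derivative) by one of the vectors.

*Step 3: Reference signal.* For $k_0\le k\le k_1$ and $t\le t_k/2$ we have $M_2(t)\ge2^{-n}Km_1^k/t_k$. Integrating over the intervals $[t_k/4,t_k/2]$ and using (8) gives

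$$
M_2\ge2^{n+2}KR\ \text{ on }[0,t_{k_0}/2],\qquad\int_{t_s}^{t_{k_0}/2}M_2\ge KR\ge40R. \tag{10}
$$

Let $r$ start at $r(t_s)=x_1(t_s)$, move toward zero with speed $M_2/40$, and then stay there. By (10), $r=0$ from time $t_{k_0}/2$ on.

Consider the box $|x_1-r|\le M_1$, $|x_j|\le M_j$ ($2\le j\le n$). In it, $|x_1|\le R+1$. Also $K|x_1|\le M_2$, by (10) before $t_{k_0}/2$ and by (9) afterwards. Assumption 1(a) and (9) therefore give, in the box,

$$
|\phi_i|\le\frac{2n\gamma(R+1)}{K}M_{i+1}\le\frac{M_{i+1}}{40\Delta}. \tag{11}
$$

The box lies inside the state funnels. For $x_1$, use (8) when $t\le t_{k_0}$, and $M_1\le m_1^0$ afterwards.

*Step 4: Feedback.* Put $\alpha_0=r$ and

$$
\xi_i=\frac{4(x_i-\alpha_{i-1})}{M_i},\qquad\alpha_i=-\frac12M_{i+1}\xi_i,\qquad1\le i\le n.
$$

We use one of the two laws

$$
\text{(a)}\ \ u=\alpha_n,\qquad\qquad\text{(b)}\ \ u=\frac{\alpha_n}{1-\xi_n^2}. \tag{12}
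$$

**Proposition 1.** Let Assumption 1(a) and (5) hold, and let $t_s\le T(R,\Delta)$ and $|x(t_s)|\le R$. Suppose that either

- (a) $|\theta_i|\le\Delta$ for all $i$, $b\ge1$, and law (12a) is used; or
- (b) $|\theta_i|\le\Delta$ for $i<n$, $\theta_n$ is bounded, $\inf b>0$, $B_{n+1}\equiv\infty$, and law (12b) is used.

Then the closed loop has a unique solution on $[t_s,\infty)$, and it satisfies (2) there. The input is bounded, and $|x|+|u|=O(e^{-\lambda t})$.

*Proof:* We have $\xi_{i+1}=2\xi_i+4x_{i+1}/M_{i+1}$ and $\xi_1(t_s)=0$. By (9) and (10), $|\xi_{i+1}(t_s)|\le2|\xi_i(t_s)|+2^{-n}$. Hence $|\xi_i(t_s)|\le1/2$ for all $i$.

The closed loop is locally Lipschitz in $x$ on the region where all $|\xi_i|<1$. Take the maximal solution in that region. It lies in the box, so (11) applies. Almost everywhere,

$$
\begin{aligned}
M_i\dot\xi_i&=M_{i+1}(\xi_{i+1}-2\xi_i)+w_i\quad(i<n),\qquad M_n\dot\xi_n=4bu+w_n,\\
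w_i&=4\phi_i^\top\theta_i-4\dot\alpha_{i-1}-\dot M_i\xi_i .
\end{aligned}
$$

We claim that $|\dot\alpha_{i-1}|\le3M_{i+1}/40$ for $1\le i\le n$. This holds for $i=1$. If it holds for some $i<n$, then $|w_i|\le\frac{17}{40}M_{i+1}$, so $M_i|\dot\xi_i|\le4M_{i+1}$. By (9),

$$|\dot\alpha_i|\le\tfrac12|\dot M_{i+1}|+2M_{i+1}^2/M_i\le3M_{i+2}/40,$$

which proves the claim.

For $i<n$, the bound on $w_i$ shows that $\xi_i\dot\xi_i\le0$ a.e. where $|\xi_i|\ge3/4$. Hence $|\xi_i|\le3/4$ throughout. In case (a) the same holds for $i=n$, since $4bu=-2bM_{n+1}\xi_n$ and $b\ge1$. Moreover $|u|\le M_{n+1}\le B_{n+1}$.

In case (b), $|w_n|\le CM_{n+1}$ for a constant $C$ depending on the plant. Choose $\bar\xi\in[3/4,1)$ with $2(\inf b)\bar\xi/(1-\bar\xi^2)\ge C$. The same argument gives $|\xi_n|\le\bar\xi$, so $|u|\le M_{n+1}/(1-\bar\xi^2)$.

In both cases the solution is bounded and stays away from the edge of the region, so it is global. Finally, $M_i=e^{-\lambda t}m_i^0$ for $t\ge t_{k_0}$. ∎

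## V. Feasibility Analysis

### A. Known Bound

Suppose that Assumption 1 holds and that some controller enforces $B$ for $\mathcal P_{\rm b}$. We show that (5) follows. If $B_2,\dots,B_{n+1}$ are all infinite, then $D\equiv1$ and there is nothing to prove. Otherwise let $d\in\{1,\dots,n\}$ be the largest index for which $B_{d+1}$ is finite.

Write $x_{n+1}=u$. Consider only plants with $b=1$ and piecewise constant $\theta=\theta(t)$. For $\tau>0$ and $i\le d+1$, put

$$S_i(\tau)=\sup\ \operatorname*{ess\,sup}_{t\ge\tau}|x_i(t)|\le B_i(\tau),$$

where the first supremum is over all these plants and all initial states. We write $S_i$ for $S_i(\tau)$.

By (C), any of these runs can be *continued* from any time $t\ge\tau$ with any constant parameter of norm at most $\delta$. The continued run has the same state at time $t$ and obeys the same bounds $S_i$. We use this fact four times.

*1) The $S_i$ are finite.* Continue with $\theta=0$, so that $x_1^{(d)}=x_{d+1}$. The Taylor polynomial $\sum_{i=1}^dx_i(t)h^{i-1}/(i-1)!$ is then bounded by $B_1(\tau)+B_{d+1}(\tau)$ for $0\le h\le1$. Its coefficients are therefore bounded independently of the run and of $t$.

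*2) Interpolation.* For $2\le i\le d$, the same continuation gives $h|x_i(t)|\le2S_{i-1}+h^2S_{i+1}/2$ for every $h>0$. Hence

$$
S_i^2\le4S_{i-1}S_{i+1}. \tag{13}
$$

If $S_2>0$, it follows that $S_2,\dots,S_{d+1}$ are positive and that $S_{j+1}/S_j\le4^nS_{i+1}/S_i$ for $2\le j\le i\le d$.

*3) Domination of the regressors.* Let $S_2>0$ and $2\le j\le i\le d$. We claim that

$$
\delta\,g_{ij}(S_j/2)\le9\cdot4^nS_{i+1}. \tag{14}
$$

We may assume $G:=g_{ij}(S_j/2)>0$. Choose a run and a time $t\ge\tau$ with $|x_j(t)|>3S_j/4$. While $|x_j|\ge S_j/2$, the entry $\varphi$ of Assumption 1(b) has modulus at least $G$, and so keeps its sign. Continue with the parameter of $\varphi$ equal to $\pm\delta$ and all other parameters zero.

If $j=i$, choose the sign that pushes $x_i$ away from zero. If $\delta G>S_{i+1}$, then $|x_i|$ would grow without bound. So $\delta G\le S_{i+1}$.

If $j<i$, then $\dot x_j=x_{j+1}$, so $|x_j|\ge S_j/2$ for a time $h=S_j/(4S_{j+1})$. Integrating the $i$th equation over this time gives $h(\delta G-S_{i+1})\le2S_i$. Thus $\delta G\le S_{i+1}+8S_iS_{j+1}/S_j$, which proves (14).

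*4) Loss of speed.* Suppose that $S_2(\tau)>\frac32S_2(2\tau)$. If $d\ge2$, continuing with $\theta=0$ from any $t\in[\tau,2\tau]$ gives $S_2(\tau)\le S_2(2\tau)+\tau S_3(\tau)$. Hence $S_2\le3\tau S_3$.

For any $d\ge1$, take the vector $(\tau S_2,S_2,\dots,S_{d+1})$ and extend it to length $n+1$ by successively large entries. By the last inequality, (13) and (14), it satisfies (6) at $\tau$ with $A=\max\{4,9\cdot4^n/\delta\}$. It still does so after multiplication by $\min\{1,1/(\tau S_2)\}$. Lemma 1(i) yields

$$
D(\tau)\ge\kappa\min\{1,\tau S_2(\tau)\},\qquad\kappa=\kappa(n,\delta)>0 .
$$

Now put $W_k=t_kS_2(t_k)$. We have shown that, for each $k\ge1$, either $W_k\le\frac34W_{k-1}$ or $\min\{1,W_k\}\le D(t_k)/\kappa$. Suppose that $\sum_kD(t_k)<\infty$. Then for all large $k$,

$$W_k\le\tfrac34W_{k-1}+D(t_k)/\kappa,$$

so $\sum_kW_k<\infty$. For the plant $\theta\equiv0$, every initial state would then satisfy

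$$|x_1(0)|\le B_1(1)+\int_0^1|x_2|\,dt\le B_1(1)+\sum_{k\ge1}W_k.$$

This is impossible, so (5) holds by Lemma 1(ii).

Conversely, if (5) holds, apply Proposition 1(a) with $t_s=0$, $R=|x(0)|+1$ and $\Delta=\max\{1,\delta\}$. The gains $2M_{i+1}/M_i$ are continuous, and they are constant for $t\ge t_{k_0}$. We have proved the first main result.

**Theorem 1.** Under Assumption 1, a funnel family $B$ is enforceable for $\mathcal P_{\rm b}$ if and only if (5) holds. In that case, for each $\lambda>0$, it is enforced by a time-varying affine state feedback tuned from $x(0)$. This feedback is linear with constant gains for $t\ge1$, its input is bounded, and $|x|+|u|=O(e^{-\lambda t})$. ∎

**Remark 2.** The test does not involve $\delta$, so reducing a positive parameter bound never makes a narrower family enforceable. The necessity proof applies (C) only to plants whose parameters agree before time $t$. It therefore also covers controllers that measure the present and past values of $\theta$ exactly.

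### B. Known Radius

No input boundary is enforceable for $\mathcal P_{\rm r}$. To see this, let $\mathbf e_j$ be the $j$th unit vector, and start at $R\mathbf e_1$ with $\theta=0$ and $b=1$. Choose $t_*\in(0,1)$ with $|x(t_*)-R\mathbf e_1|\le1$, and set $b=1/B_{n+1}(t_*)$ afterwards. Then $x_1(1)\ge R-n-1$, which exceeds $B_1(1)$ for large $R$.

We therefore take $B_{n+1}\equiv\infty$ and ask for finite boundaries on all $n$ states.

**Assumption 2 (Power regressors).** For $i<n$, the entries of $\phi_i$ are distinct powers $x_j^p$, with $j\le i$ and $p$ a positive integer. The smooth regressor $\phi_n$ is restricted only by $\phi_n(0)=0$.

For $i<n$, take $g_{ij}(s)=s^p$ with the largest $p$ for which $x_j^p$ is an entry of $\phi_i$, and $g_{ij}=0$ if there is none. Take $g_{nj}(s)=s\,\ell(s)$, where $\ell$ is nondecreasing and $|\phi_n(x)|\le\ell(|x|_\infty)|x|_\infty$. Then Assumption 1(a) holds, and Assumption 1(b) holds for $i<n$. Since $m_{n+1}$ is unconstrained, $D$ does not depend on $\phi_n$.

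**Definition 4.** A *term* is a triple $(i,j,p)$ with $i<n$ such that $x_j^p$ is an entry of $\phi_i$. A term $(i',j',p')$ *masks* a different term $(i,j,p)$ if

$$j'<j\le i'\qquad\text{or}\qquad(i',j')=(i,j).$$

**Lemma 2.** Let $j\le i<n$, let $f\ge c>0$ on $[a-1,a-\frac12]$, and let $L>0$ and $Hc>L+4L^2$. Suppose that, for $t\ge t_*$,

$$\dot x_l=x_{l+1}\ \ (l<i),\qquad\dot x_i=x_{i+1}+Hf(x_j),\qquad|x_l|\le L\ \ (l\le i+1).$$

If $x_j(t_*)\ge a-\frac12$, then $x_j(t)>a-1$ for all $t\ge t_*$.

*Proof:* Otherwise there is an interval on which $x_j$ passes from $a-\frac12$ to $a-1$ while staying between these values. On it, $\dot x_i>4L^2$. If $j=i$, this is already a contradiction. If $j<i$, the interval has length at least $1/(2L)$, so $x_i$ increases by more than $2L$. This contradicts $|x_i|\le L$. ∎

*Necessity.* Let a controller enforce $B$ for $\mathcal P_{\rm r}$. We have $\mathcal P_{\rm b}\subset\mathcal P_{\rm r}$, and Section V-A uses Assumption 1(b) only for $i\le d=n-1$. Hence (5) holds.

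Suppose that $(i',j',p')$ masks $(i,j,p)$. Start at $R\mathbf e_{j'}$ with $R>n!\,(B_1(1)+1)$. In a first plant, let $b=1$, give the masking term the parameter $-\operatorname{sat}_\delta(x_{i'+1}/R^{p'})$, and set all other parameters to zero. Let $\theta^\circ(t)$ be the parameter vector along the resulting run.

The state $x_{i'+1}$ is continuous and starts at zero. So the saturation is inactive on some $[0,t_*]$ with $0<t_*<1$. On that interval,

$$\dot x_l=x_{l+1}\ \ (j'\le l<i'),\qquad\dot x_{i'}=x_{i'+1}(t)\big(1-x_{j'}^{p'}/R^{p'}\big).$$

By uniqueness, $(x_{j'},\dots,x_{i'})\equiv(R,0,\dots,0)$ on $[0,t_*]$. Define $a$ and $f$ as follows.

- If $j'<j\le i'$, put $a=0$ and $f(s)=(-s)^p$.
- If $(i',j')=(i,j)$, put $a=R$ and $f(s)=\pm(s^p-R^{p-p'}s^{p'})$, with the sign that makes $f$ positive on $(0,R)$.

In both cases $f>0$ on $[a-1,a-\frac12]$, $f(a)=0$, and $x_j\equiv a$ on $[0,t_*]$. There is a constant vector $v$ such that adding $Hv$ to $\theta$ adds $Hf(x_j)$ to the $i$th equation and changes nothing else.

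Let a second plant have $b=1$, with $\theta=Hv+\theta^\circ(t)$ before $t_*$ and $\theta=Hv$ afterwards. It belongs to $\mathcal P_{\rm r}$ for every $H$. By (C), its run agrees with the first run on $[0,t_*]$.

After $t_*$ all states are bounded by $L=\max_{l\le n}B_l(t_*)$, which does not depend on $H$. For large $H$, Lemma 2 gives $x_j\ge a-1$ for all $t\ge0$. The first $j-1$ equations have zero parameters, so $x_1^{(j-1)}=x_j$. Taylor's formula at $t=0$ now gives, in both cases,

$$x_1(1)\ge\frac{R}{(j'-1)!}-1>B_1(1).$$

This contradicts (2), so there is no masking.

*Sufficiency.* Suppose that (5) holds and there is no masking. Then each equation with $i<n$ has at most one term. The controller first applies the probing input $u=\sin(1/t)$.

We claim that, for each term $(i,j,p)$, the state $x_j$ does not vanish identically on any interval $[0,t]$. Since no term masks $(i,j,p)$, any term in an equation $l$ with $j\le l<n$ involves one of $x_j,\dots,x_l$. So $x_j\equiv0$ would imply, successively, $x_{j+1}\equiv0,\dots,x_n\equiv0$. Then $\sin(1/t)=-\phi_n^\top\theta_n/b$ for small $t>0$. The right side has a limit as $t\downarrow0$ and the left side does not, which proves the claim.

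For each equation that contains a term, the least-squares estimate

$$\hat\theta_i(t)=\frac{\int_0^t\phi_i\,(\dot x_i-x_{i+1})\,ds}{\int_0^t\phi_i^2\,ds}$$

is therefore defined and continuous for $t>0$, and it is determined by the past state. It is a weighted mean of $\theta_i$, so $|\hat\theta_i(t)-\bar\theta_i|\le\delta$. Consequently

$$\hat\Delta(t)=1+2\delta+\sum_i|\hat\theta_i(t)|$$

is bounded, and each of its values bounds $|\theta_1|,\dots,|\theta_{n-1}|$ at all times.

Put $R=|x(0)|+1$. Fix a continuous nonincreasing function $\sigma:[1,\infty)\to(0,\infty)$ such that

$$\sigma(\Delta)\le T(R,\lceil\Delta\rceil),\qquad \min_iB_i(\sigma(1))\ge R.$$

Stop probing at the first time $t_s$ at which $t\ge\sigma(\hat\Delta(t))$ or $|x(t)|\ge R$. Since $\hat\Delta$ is bounded, $0<t_s\le\sigma(1)$. By continuity, $t_s\le\sigma(\hat\Delta(t_s))$, and $|x|\le R$ on $[0,t_s]$. Thus (2) holds up to $t_s$. From then on, apply Proposition 1(b) with $\Delta=\lceil\hat\Delta(t_s)\rceil$.

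This is a causal feedback with unique solutions, so it satisfies (C). We have proved the second main result.

**Theorem 2.** Let Assumption 2 hold, let $B_1,\dots,B_n$ be boundaries, and let $B_{n+1}\equiv\infty$. Then $B$ is enforceable for $\mathcal P_{\rm r}$ if and only if (5) holds and no term masks another. In that case, for each $\lambda>0$, it can be enforced with a bounded input on every run and with $|x|+|u|=O(e^{-\lambda t})$. ∎

**Remark 3.** In (7), the obstruction needs both an unknown center and time variation. With a known bound, every pair of boundaries with $\int_0^1B_2=\infty$ is enforceable by Theorem 1. The same holds for unknown constant parameters. Under the probing input, $x_2$ is not constant on any $[0,t]$, and hence neither is $x_1$. Least squares then returns both parameters exactly, and the switching argument above applies.

**Remark 4.** The known radius in Theorem 2 cannot be dropped. If all bounded parameters are admitted, a single term $(i,j,p)$ rules out every family of boundaries on all states. Start at $R\mathbf e_1$ with $\theta=0$, and choose $t_*\in(0,1)$ with $|x-R\mathbf e_1|\le\frac12$ on $[0,t_*]$. Then switch on $Hf(x_j)$, with $f(s)=s^p$, $a=R$ if $j=1$, and $f(s)=(-s)^p$, $a=0$ otherwise. Lemma 2 gives $x_1(1)\ge R-1$, which exceeds $B_1(1)$ for large $R$.

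**Remark 5.** The funnels are independent of the initial state, but our controllers store $x(0)$. The controller of Theorem 2 also needs exact measurements on a short initial interval. These designs serve to establish feasibility, and no robustness to noise is claimed.

## VI. Examples

The examples concern $\mathcal P_{\rm b}$.

**Example 1 (Linear growth).** Every 1-profile at $t$ has $m_i\ge m_1t^{1-i}$. Hence

$$D(t)\le\min\{1,\ tB_2(t),\ \dots,\ t^nB_{n+1}(t)\},$$

with equality when all $g_{ij}=0$. For the plant simulated in [1], namely $\dot x_1=\theta x_1+x_2$, $\dot x_2=bu$, the exact condition is therefore

$$\int_0^1\min\{B_2(t),\,tB_3(t)\}\,dt=\infty.$$

The explicit global boundaries proposed in [1] are $O(t^{-1/2})$ as $t\downarrow0$. They cannot be imposed, together with an output funnel, on any other state or on the input. This is so even for a chain of integrators.

**Corollary 1 (Power laws).** Let Assumption 1 hold with $g_{ij}(s)=s^{p_{ij}}$, $p_{ij}\ge1$, for $(i,j)$ in a set $E$, and $g_{ij}=0$ otherwise. For $i\ge2$, let $B_i(t)=C_it^{-c_i}$ near $t=0$, where $c_i=\infty$ means no constraint. Then $B$ is enforceable for $\mathcal P_{\rm b}$ if and only if there are real numbers $a_1,\dots,a_{n+1}$ with

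$$
\begin{gathered}
a_1=0,\qquad a_2\ge1,\qquad 2a_i\le a_{i-1}+a_{i+1}\ \ (2\le i\le n),\\
p_{ij}a_j\le a_{i+1}\ \ ((i,j)\in E),\qquad a_i\le c_i\ \ (i\ge2).
\end{gathered}\tag{15}
$$

*Proof:* By Remark 1 we may take $C_i=1$. Substituting $m_i=t^{-a_i}$ in (4) gives $D(t)=t^{-\nu}$ for small $t$. Here $\nu$ is the maximum of $a_1$ subject to $a_1\le0$, $a_2\ge a_1+1$ and the last three groups of constraints in (15). This linear program is feasible and bounded, so the maximum is attained. Condition (5) holds exactly when $\nu=0$. ∎

**Example 2 (The cost of time variation).** Let the only uncertainty be $\theta x_2^p$ in the second equation, with an integer $p\ge2$. Constrain only $y$ and $u$. Then (15) forces $a_{n+1}\ge a_2+(n-1)(a_3-a_2)$ and $a_3\ge pa_2$. The input funnel is enforceable exactly when

$$c_{n+1}\ge1+(n-1)(p-1),$$

the threshold being attained by $a_i=1+(i-2)(p-1)$ for $i\ge2$.

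For a known constant $\theta$ and $b=1$, the exponent $n+p-2$ suffices. Indeed, $u=y^{(n)}-\theta\,\frac{d^{n-2}}{dt^{n-2}}\dot y^{\,p}$. Theorem 1 for the integrator chain allows $|y^{(k)}|\le\varepsilon\max\{1,t^{-k}\}$ for $1\le k\le n$ and any $\varepsilon>0$. An arbitrarily small fast parameter thus raises the exponent by at least $(n-2)(p-2)$.

**Example 3 (No narrowest family).** Let $n=4$, and let the only uncertainty be $\theta x_2^7$ in the third equation. Power-law funnels are enforceable exactly when

$$c_2\ge1,\qquad c_3\ge2,\qquad c_4\ge7,\qquad c_5\ge10,\qquad c_3+c_5\ge14.$$

For necessity, (15) gives $a_3\ge2a_2$, $a_4\ge7a_2$, $a_3+a_5\ge2a_4$ and $a_5\ge(3a_4-a_2)/2$. For sufficiency, take $a=(0,1,a_3,7,14-a_3)$ with $a_3=\min\{c_3,4\}$.

The best exponent for $x_3$ is 2, and it forces the input exponent to be at least 12. The best input exponent is 10, and it forces the exponent of $x_3$ to be at least 4.

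## VII. Conclusion

For system (1) with known bounds and Assumption 1, one integral decides which nonincreasing global funnels can be imposed on the states and the input. With only a known radius, no input funnel can be imposed. For power regressors, funnels on all states are then possible exactly when the same integral diverges and no term masks another. In every feasible case, exponential regulation to zero at any chosen rate can be achieved as well. The exact criterion remains open for mixed products of states that are not dominated by single-state entries, and for parameters shared between equations.
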